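# Linear Error Growth of Symplectic Predictors Forces a KAM Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Tao (2021) proved that an exactly symplectic learned map predicts an integrable Hamiltonian system with an error that grows linearly in time. They observed the same growth in non-integrable systems. We prove a converse. Take any smooth Hamiltonian on $\mathbb R^{2d}$ and one bounded trajectory. Suppose that symplectic model errors accumulate linearly along it, with constant $O(1/\gamma)$ for all sampling steps in an interval outside a set of measure $\gamma$. Suppose also that errors in the vector field can accumulate quadratically in $d$ directions. Then the trajectory is dense in a $C^\infty$ invariant Lagrangian torus with Diophantine frequency and nondegenerate twist. Every such torus has both properties, so they characterize nondegenerate KAM tori. We assume no integrability, convexity, recurrence or invariant manifold. Without the quadratic hypothesis we obtain almost periodicity, for almost every trajectory with linear error growth whose derivative does not grow sublinearly, and for almost every trajectory with bounded energy error. For area-preserving maps of the plane, a single map suffices.

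## 1 Introduction

Suppose a time series is obtained by sampling a solution of Hamilton's equations with step $h$, so that
$$x_{i+1}=\phi^h(x_i),\qquad x_i=(p_i,q_i)\in\mathbb R^{2d},$$
where $\phi^t$ is the flow of an unknown Hamiltonian $H$. A learning method replaces $\phi^h$ by an approximation and iterates it. The quality of a long forecast depends on how the one-step errors add up.

The generating function neural network (GFNN) of Chen and Tao (2021) makes the approximation exactly symplectic. For integrable $H$ and initial conditions near a Diophantine torus, they bound the error after $n$ steps by a multiple of $n\varepsilon$, where $\varepsilon$ is the one-step error. The method is meant for general Hamiltonians, and its error also grew linearly in their Hénon–Heiles and three-body experiments. They point out that a positive Lyapunov exponent precludes such a bound. However, many kinds of motion have zero Lyapunov exponents, including weakly mixing motion, motion on cantori, and motion on rough or Liouville tori. This article asks **on which trajectories the advantage of symplecticity occurs**.

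**Example 1.** Let $H=\frac12|I|^2$ in action-angle variables $(I,\theta)$, and start on the torus $I=w$. A constant error of size $\varepsilon$ in $\dot I$ produces an angle error $\varepsilon T^2/2$ at time $T$, in any of $d$ directions. A symplectic error generated by $\varepsilon\sin(k\cdot\theta)$ changes $I$ by an oscillating amount. To first order these changes sum to at most $2\varepsilon|k|/|e^{ihk\cdot w}-1|$, so the angle error is linear in $n$. The slope depends on $h$. If $k\cdot w\ne0$, it exceeds $s\varepsilon$ on a set of steps of measure $O(1/s)$ in any bounded interval.

We show that this pattern of errors determines the geometry.

**Theorem 1 (Informal version of Thm. 3).** *Along a bounded trajectory of a smooth Hamiltonian system, the following are equivalent.*

- *Symplectic errors grow linearly, with the dependence on $h$ of Example 1, and errors in the vector field can grow quadratically in $d$ directions.*
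- *The closure of the trajectory is a smooth nondegenerate KAM torus.*

**Main contributions:**

- (Characterization) A necessary and sufficient condition, in every dimension, for linear symplectic growth against quadratic generic growth.
- (No nondegeneracy) Almost periodicity from linear error growth with one direction of shear, or from bounded energy error.
- (Discrete time) A converse for a single planar map.

### 1.1 Related Works and Discussion

For numerical integrators, the contrast between linear and quadratic error growth on integrable systems is classical (Calvo and Hairer, 1995; Hairer et al., 2006, Ch. X). Shang (2000) analyzed resonant and Diophantine step sizes; see also Ding and Shang (2018). Symplectic learning methods include SympNets (Jin et al., 2020), GFNN, and recent neural operators (Makara et al., 2026; Zhang et al., 2026). The last work reports that some symplectic models still deteriorate over long rollouts. The theorems on linear growth in this literature start from periodic or quasi-periodic motion. The implication (b)⇒(a) of Thm. 3 is of this kind and is standard. We know of no earlier converse.

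Linear separation of nearby orbits has long served as a sign of regular motion (Casati et al., 1980). Kim et al. (2024) propose sensitivity to changes of the Hamiltonian as a definition of chaos, and support the proposal numerically. The closest rigorous rigidity results that we know have global hypotheses. Frączek (2000) studies measure-preserving torus diffeomorphisms with linearly growing derivative. Arcostanzo et al. (2015) obtain $C^0$ integrability for Tonelli Hamiltonians on $T^*\mathbb T^d$ without conjugate points. Arnaud and Xue (2016) start from commuting integrals or invariant Lagrangian graphs of low regularity. Our hypotheses involve only the linearized equation along one trajectory.

Several tools are borrowed. The function $G$ of Lemma 2 is the one in the criterion of Simon and Wolff (1986), and reading a measure from the distribution function of a transform goes back to Boole and Loomis (1946). The frames of Lemma 5 are those of de la Llave et al. (2005). Lemma 7 adapts the action argument for Lagrangian intersections (Weinstein, 1973) to noncompact leaves. Lemma 8 is an auxiliary regularity statement in the spirit of Salamon (2004). Its proof combines interpolation, as in Herman (1979) and Yoccoz (1984), with rescaling, as in MacKay (1983).

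## 2 Methods

### 2.1 Two Kinds of Predictors

Let $\omega(u,v)=u^TJv$ with $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Put $X_g=J^{-1}\nabla g$, so that $\omega(u,X_g)=dg(u)$. The Hamiltonian $H$ is $C^\infty$. We only consider trajectories that stay in a compact part of its domain, so we take $H\in C_c^\infty(\mathbb R^{2d})$. Write $y(t)=\phi^t(y)$, and let $\|g\|_r$ be the $C^r$ norm.

A *symplectic predictor* is $\Psi=\phi_g^1\circ\phi^h$, where $\phi_g^1$ is the time-one map of $X_g$ and $g\in C_c^\infty$ is the model error. Replace $g$ by $\varepsilon g$ and differentiate $\Psi^n(y)$ at $\varepsilon=0$. This gives the first-order prediction error
$$e_n^h[g](y)=\sum_{j=1}^nD\phi^{(n-j)h}(y(jh))\,X_g(y(jh)).$$
A GFNN whose generating function is wrong by $\varepsilon f(q,P)$ has this same first-order error, with $g(P,Q)=f(q,P)$ and $(p,q)=\phi^{-h}(P,Q)$.

A *vector-field predictor* follows the flow of $X_H+\varepsilon Y$, where $Y$ is any smooth vector field. Its first-order error is
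$$R_T[Y](y)=\int_0^TD\phi^{T-s}(y(s))\,Y(y(s))\,ds .$$

### 2.2 Linear and Quadratic Growth

Fix $x$ with bounded forward trajectory, and let $K$ be the closure of $\{x(t):t\ge0\}$. Forecasts may start anywhere on the trajectory. For an integer $r\geq2$, define
$$\Lambda(h)=\sup\frac{|e_n^h[g](y)|}{n},\qquad \Lambda_H(h)=\sup\big|dH\big(e_n^h[g](y)\big)\big|,$$
where both suprema are over $y\in K$, $n\ge1$ and $\|g\|_r\le1$. These are the best slope for the trajectory error and the best bound for the energy error. Either may be infinite.

**Definition 1 (linear growth).** The trajectory satisfies **(L)** if there are $r$, $C$ and a nontrivial compact interval $\mathcal I\subset(0,\infty)$ such that
$$\operatorname{Leb}\{h\in\mathcal I:\Lambda(h)>s\}\le C/s\qquad\text{for all }s>0.\tag{1}$$
It satisfies **(E)** if this holds with $\Lambda_H$ in place of $\Lambda$.

Thus (L) says that $|e_n^h[g]|\le C\gamma^{-1}n\|g\|_r$ outside a set of steps of measure $\gamma$.

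**Definition 2 (quadratic growth).** The trajectory satisfies **(Q)** if there are vector fields $Y_1,\dots,Y_d$, a constant $c>0$ and times $T_i\to\infty$ such that
$$\Big|R_{T_i}\Big[\sum_b a_bY_b\Big](y)\Big|\ge cT_i^2|a|\qquad\text{for all }a\in\mathbb R^d,\ y\in K .$$

## 3 Global Error Analysis

All proofs are in the Appendix. "Almost periodic" is meant in Bohr's sense: a uniform limit on $\mathbb R$ of trigonometric polynomials. The first result does not use (Q).

**Theorem 2 (controlled errors force almost periodicity).** *Let $\mu$ be a compactly supported invariant probability measure of the flow. The following hold for $\mu$-almost every $x$.*

1. *If the trajectory satisfies (L), then it is almost periodic or $\|D\phi^t(x)\|=o(t)$ as $t\to+\infty$.*
2. *If the trajectory satisfies (E), then it is almost periodic.*

In particular, this holds for Lebesgue-almost every bounded trajectory.

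The idea is that a learned map applies its error once every $h$ units of time, so it drives the system at the frequencies $2\pi m/h$. Varying $h$ scans the spectrum of the motion. A spectral line of mass $a$ makes the response exceed $s$ on a set of steps of measure about $\sqrt a/s$. Splitting the mass into $N$ separate lines multiplies this measure by $\sqrt N$. Continuous spectrum can be split indefinitely, so (1) excludes it.

**Definition 3.** A *KAM torus* is the image of a $C^\infty$ Lagrangian embedding $\iota:\mathbb T^d\to\mathbb R^{2d}$ with $\phi^t(\iota(\theta))=\iota(\theta+tw)$, where $|k\cdot w|\ge c|k|^{-\nu}$ for some $c,\nu>0$ and all $k\in\mathbb Z^d\setminus\{0\}$.

By Weinstein's neighborhood theorem and one step of Birkhoff normalization, such a torus is the set $\{I=0\}$ in canonical coordinates for which
$$H=\text{const}+w\cdot I+\tfrac12I\cdot BI+O(|I|^3).\tag2$$
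It is *nondegenerate* if the constant matrix $B$ is invertible.

**Theorem 3 (characterization of the symplectic advantage).** *For a bounded forward trajectory with closure $K$, the following are equivalent.*

*(a) The trajectory satisfies (L) and (Q).*

*(b) $K$ is a nondegenerate KAM torus.*

*In this case, for every compact interval $\mathcal I\subset(0,\infty)$ there are $r,c,C$ with the following property. For each $\gamma\in(0,1)$ and all $h\in\mathcal I$ outside a set of measure $\gamma$, every symplectic predictor with $\|g\|_r\le\varepsilon$ satisfies*
$$|\Psi^n(y)-y(nh)|\le C\gamma^{-1}n\varepsilon\qquad\text{for }y\in K,\ n\le c\gamma/\varepsilon.\tag3$$

The proof of (a)⇒(b) studies a minimal set $M\subset K$. The argument for Thm. 2 makes $M$ a compact abelian group. The quadratically growing errors give $d$ invariant vector fields on $M$, and (L) shows that they generate translations of this group. The orbits of these translations are Lagrangian, and an action argument shows that they close up. We then prove that the resulting torus is Diophantine and smooth. Finally, a trajectory approaching it from outside would cross resonances too slowly to satisfy (1).

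**Corollary 1.** *If one trajectory satisfies (L) and (Q), then invariant Lagrangian tori fill a set of positive Lebesgue measure.*

Indeed, every neighborhood of a smooth nondegenerate KAM torus contains such a set (see Bounemoura, 2014, Sec. 1).

**Remark 1.** Condition (Q) cannot be dropped from Thm. 3. Harmonic oscillators satisfy (L) for all frequencies, because $D\phi^t$ is bounded. For the same reason, their first-order errors are linear for non-symplectic predictors too.

**Remark 2.** The converse uses the rate $C/s$ in (1), although $\mathcal I$ may be arbitrarily short. For $d\ge2$ we do not know whether finiteness of $\Lambda$ at a single step suffices. For planar maps it does.

**Theorem 4 (a single planar map).** *Let $\Phi$ be a $C^\infty$ symplectic diffeomorphism of $\mathbb R^2$, and let $K$ be the closure of a bounded forward orbit. Put $R_n[Y](y)=\sum_{j=1}^nD\Phi^{n-j}(\Phi^jy)Y(\Phi^jy)$. Suppose that, on $K$,*

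- *$|R_n[X_g]|\le Cn\|g\|_r$ for all $g$ and $n$;*
- *$|R_n[Y]|\ge cn^2$ for some $Y$, some $c>0$ and infinitely many $n$.*

*Then $K$ is a finite union of disjoint $C^\infty$ closed curves. On each of them, an iterate of $\Phi$ is smoothly conjugate to a Diophantine rotation and has nonzero twist.*

## 4 Examples

We indicate what the theorems say about the test problems of Chen and Tao. We report no new computations, and a finite computation cannot verify (L) or (Q).

### 4.1 The 2-Body Problem

Bounded collision-free orbits are periodic, and their period depends on the energy. They illustrate the almost periodic alternative in Thm. 2. They have only one direction of shear, so (Q) fails.

### 4.2 Hénon–Heiles and the Restricted 3-Body Problem

Chen and Tao attribute the linear growth on regular Hénon–Heiles orbits to KAM tori. Thm. 3 shows that, in either system, no other kind of bounded collision-free motion satisfies (L) and (Q). This holds at every energy and mass ratio, however far from integrability.

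Now let $\mu$ be a weakly mixing invariant measure with compact support, other than a point mass. By Thm. 2, (E) fails $\mu$-almost everywhere. Backward error analysis controls the energy of symplectic integrators even on chaotic orbits as $h\to0$ (Benettin and Giorgilli, 1994). For a fixed step and a general symplectic model error, the time-uniform bound (E) requires almost periodic motion.

### 4.3 The Standard Map

The standard map is the time-one map of a time-dependent Hamiltonian on the cylinder. A cutoff and polar coordinates transfer any bounded part of it to the plane. Thm. 4 therefore applies for every value of the nonlinearity, and covers both rotational curves and island chains.

## A Mathematical Proof

For a vector $u$ at $y$, write $u(t)=D\phi^t(y)u$. The pairing $\omega(u(t),v(t))$ is constant in $t$. Hence
$$\omega\big(u(t+nh),\,e_n^h[g](y(t))\big)=\sum_{j=1}^ndg\big(u(t+jh)\big).\tag4$$
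We write $V^\omega$ for the symplectic orthogonal of a subspace $V$. Complex test functions are handled through their real and imaginary parts. The positive constants $c,C$ may change from line to line.

### A.1 Proof of Thm. 2

Let $M\subset K$ be compact and invariant for all $t\in\mathbb R$, and let $\Lambda$ satisfy (1). Let $\mathcal J$ be the set of $(y,v)\in M\times\mathbb R^{2d}$ such that
$$|v(t)|\le1,\qquad\Big|\sum_{j=1}^ndg(v(t+jh))\Big|\le\Lambda(h)\|g\|_r$$
for all $t\in\mathbb R$, $n\ge1$, $h\in\mathcal I$ and $g$. This set is compact and invariant under the tangent flow. Its fibers $\mathcal J(y)$ are convex and symmetric. Call $v$ *admissible* if it lies in the span of $\mathcal J(y)$, or equivalently if a positive multiple of it lies in $\mathcal J(y)$.

**Lemma 1.** *Assume (L). Then $\|D\phi^t\|\le C(1+|t|)$ on $M$. Let $y\in M$ and $T_i\to\infty$, and pass to a subsequence along which the seminorm*
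$$\rho(u)=\lim_iT_i^{-1}\max_{0\le s\le T_i}|u(s)|$$
*exists. Then every vector in $(\ker\rho)^\omega$ is admissible.*

*Proof.* Fix $h$ with $\Lambda(h)<\infty$ and take $g=f-f\circ\phi^{-h}$. The error telescopes:
$$e_n^h[g](y)=X_f(y(nh))-D\phi^{nh}(y)X_f(y).$$
Choosing $f$ linear near $K$ gives the bound for $t\ge0$. A symplectic matrix and its inverse have the same norm, which gives it for $t<0$.

Let $\mathcal C_T$ be the convex hull of $\{u/T:\min_{0\le s\le T}|u(s)|\le1\}$. For every vector $u'$,
$$\max_{v\in\mathcal C_T}\omega(u',v)=T^{-1}\max_{0\le s\le T}|u'(s)|.$$
So $\mathcal C_{T_i}$ converges to a compact convex set $\mathcal C$ whose span is $(\ker\rho)^\omega$. It suffices to show that $\mathcal C$ lies in a multiple of $\mathcal J(y)$.

Fix $t,n,g$ and $h$ with $\Lambda(h)<\infty$. Suppose $|u(s)|\le1$ for some $s\in[0,T]$. Then $|u(t)|\le C(1+T+|t|)$. If $s<t+nh$, the sum in (4) is bounded independently of $T$. Otherwise choose $N\ge n$ with $|t+Nh-s|\le h$, so that $|u(t+Nh)|\le C$. Apply (4) to the blocks $1\le j\le N$ and $n<j\le N$, and subtract:
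$$\Big|\sum_{j=1}^ndg(u(t+jh))\Big|\le C\Lambda(h)N\|g\|_r\le C\Lambda(h)(1+T+|t|)\|g\|_r .$$
Divide by $T$, take convex combinations, and let $T=T_i\to\infty$. ∎

**Lemma 2.** *Let $\sigma$ be a finite positive measure on $\mathbb R$, and put $G(\xi)=\int(\lambda-\xi)^{-2}d\sigma(\lambda)$. Let $U$ be a bounded open interval with $\operatorname{Leb}\{\xi\in U:G(\xi)>s^2\}\le C/s$ for all $s>0$. Then $\sigma|_U$ is purely atomic and $\sum_{\lambda\in U}\sigma(\{\lambda\})^{1/2}\le C$.*

*Proof.* The set $O_s=\{\xi\in U:G(\xi)>s^2\}$ is open by Fatou's lemma. For $\xi\in U\setminus O_s$ and $\ell>0$,
$$\sigma([\xi-\ell,\xi+\ell])\le s^2\ell^2 .$$
Covering $U\setminus O_s$ by $O(1/\ell)$ such intervals shows that $\sigma(U\setminus O_s)=0$.

Let $A_1,\dots,A_m\subset U$ be disjoint compact sets. The components of $O_s$ have length at most $C/s$. For large $s$, a component meeting $A_i$ therefore meets no other $A_j$ and has its endpoints in $U\setminus O_s$. If its length is $\ell$, its mass is at most $s^2\ell^2$. Thus $\sigma(A_i)^{1/2}$ is at most $s$ times the total length of the components meeting $A_i$. Summing gives
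$$\sum_i\sigma(A_i)^{1/2}\le s\operatorname{Leb}(O_s)\le C .$$
Singletons give the stated bound. A continuous part of mass $a>0$ would provide $m$ disjoint compact sets of mass at least $a/(2m)$ each, which is impossible for large $m$. ∎

**Lemma 3.** *Let $\Lambda$ be any function satisfying (1), and let $\mu$ be an invariant probability measure on $M$. For $\mu$-almost every $y$ and every admissible $v\ne0$ at $y$, the function $t\mapsto(y(t),v(t))$ is almost periodic.*

*Proof.* Put on each $\mathcal J(y)$ the normalized Lebesgue measure of its span. This depends measurably on $y$, since $\mathcal J$ is compact. The linear map $D\phi^t$ carries $\mathcal J(y)$ onto $\mathcal J(y(t))$. Integrating against $\mu$ therefore gives an invariant probability measure $\tilde\mu$ on $\mathcal J$.

*High frequencies.* Fix $g$. Let $\sigma$ be the spectral measure of $f_g(y,v)=dg_y(v)$ for the flow on $L^2(\tilde\mu)$. By the definition of $\mathcal J$,
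$$\int\Big|\sum_{j=1}^ne^{ijh\lambda}\Big|^2d\sigma(\lambda)\le C_g\Lambda(h)^2 .$$
Average over $n$ and apply Fatou's lemma to get $\int|e^{ih\lambda}-1|^{-2}d\sigma\le C_g\Lambda(h)^2$. Since $|e^{ih\lambda}-1|\le h|\lambda-2\pi m/h|$, it follows that
$$G(2\pi m/h)\le C_gh^2\Lambda(h)^2\qquad(m\in\mathbb Z).$$
By (1), Lemma 2 applies on each interval $\{2\pi m/h:h\in\operatorname{int}\mathcal I\}$ with $m\ne0$. These intervals cover $\{|\lambda|\ge\Omega\}$, for some $\Omega$ depending only on $\mathcal I$.

Take a Schwartz function $\psi$ whose Fourier transform has compact support and equals $1$ on $[-\Omega,\Omega]$. Put $\psi_R(t)=R\psi(Rt)$ for $R\in\mathbb N$, and let $*$ denote convolution along the flow. By Lemma 2, $f_g*(\psi_R-\psi)$ is a sum of eigenfunctions with summable $L^2$ norms. By Fubini's theorem and continuity in $t$, it equals an absolutely convergent trigonometric series along almost every trajectory. Also $f_g*\psi_R\to f_g$ uniformly. Hence $f_g-f_g*\psi$ is almost periodic along almost every trajectory.

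*All frequencies.* Consider pairs $(\zeta,\ell)$, where $\ell$ is a linear form with rational coefficients, $\zeta$ is a fixed bump function on a rational ball, and $\ell(X_H)\ne0$ on $\operatorname{supp}\zeta$. Put $F(y,v)=\zeta(y)\ell(v)$. For $g=(is)^{-1}\zeta e^{is\ell}$ with $s\in\mathbb N$,
$$f_g=e^{is\ell(y)}F+O(1/s).$$
The phase $\ell(y(t))$ has derivative $\ell(X_H)$, so one integration by parts in time gives $f_g*\psi=O(1/s)$ uniformly on $\mathcal J$. There are countably many such $g$. Hence, along almost every trajectory,
$$e^{is\ell(y(t))}F(y(t),v(t))\ \text{ is uniformly within $O(1/s)$ of an almost periodic function}\tag5$$
for all $F$ and $s$. Taking moduli and letting $s\to\infty$ shows that each $|F|$ is almost periodic along it.

Consider such a trajectory with $v\ne0$ and $X_H(y)\ne0$, and let $Z$ be its closure. Some $|F|$ is positive at time $0$, so it exceeds a positive constant on a relatively dense set of times. This $F$ cannot vanish identically on any trajectory in $Z$. Thus $v\ne0$ and $X_H\neq0$ throughout $Z$.

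At each point of $Z$, some $F$ with arbitrarily small support in $y$ is therefore nonzero. So the functions $|F|$ separate points of $Z$ with different base points. By the Stone–Weierstrass theorem, the coordinates of $y$ are uniform limits on $Z$ of polynomials in the $|F|$. Hence $y(t)$ is almost periodic.

Now multiply (5) by the almost periodic function $e^{-is\ell(y(t))}$ and let $s\to\infty$. This shows that each $F$ is almost periodic. The $F$ separate all points of $Z$, so $v(t)$ is almost periodic too. If instead $y$ is an equilibrium, then $v(t)$ is a bounded solution of a linear equation with constant coefficients, and is again almost periodic.

For almost every $y$ we have proved the claim for almost every nonzero $v\in\mathcal J(y)$. Linearity gives it on the span. ∎

*Proof of Thm. 2.* The exceptional sets are Borel, since all the conditions can be tested on countable families. So we may assume $\mu$ is ergodic. Almost every $x$ then has $K=\operatorname{supp}\mu$, and we take $M=K$.

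If (L) holds and $\|D\phi^t(x)\|$ is not $o(t)$, choose $T_i$ so that $\rho\ne0$. Lemma 1 gives a nonzero admissible vector at $x$, and Lemma 3 applies.

If (E) holds, define $\mathcal J$ using $\Lambda_H$. For $u=X_H(y)$ we have $u(t)=X_H(y(t))$, and the left side of (4) is $-dH(e_n^h[g])$. So $X_H$ is admissible. Lemma 3 applies wherever $X_H\ne0$, and equilibria are almost periodic. ∎

### A.2 Construction of the Torus

Assume (L) and (Q). Let $M$ be a minimal set in the $\omega$-limit set of $x$.

**Lemma 4.** *The spaces $E(y)=\{v:\sup_{t\in\mathbb R}|v(t)|<\infty\}$ form a continuous Lagrangian bundle over $M$. Every $v\in E(y)$ is admissible and satisfies $C^{-1}|v|\le|v(t)|\le C|v|$.*

*Proof.* Define vectors at $y$ by $v_b^T(y)=T^{-2}R_T[Y_b](y(-T))$. By Lemma 1, their images under $D\phi^t$ are bounded by $C$ for $|t|\le T$. For any $u$ at $y$,
$$\omega(u,v_b^T(y))=T^{-2}\int_{-T}^0\omega\big(u(s),Y_b(y(s))\big)\,ds.\tag6$$
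Let $y_i\to y$ in $M$. Any limit point $(v_b)$ of $(v_b^{T_i}(y_i))$ satisfies $\sup_t|v_b(t)|\le C$. By (Q) it also satisfies $|\sum a_bv_b|\ge c|a|$.

Take $y_i=y$, and let $V$ be the span of the $v_b$. By (6), $V\subset E(y)\subset V^\omega$. The outer spaces both have dimension $d$, so $E(y)=V$ is Lagrangian and $|v(t)|\le C|v|$ on it. Invariance gives the lower bound. The uniform bound shows that $E$ has closed graph, so it is continuous.

Fix $y$ and apply Lemma 1 along a subsequence of $(T_i)$. It remains to show that $\ker\rho\subset E(y)$. Suppose $\rho(u)=0$ and $u\notin E(y)$. Then $u$ pairs nontrivially with some vector of $E(y)$. The pairing is conserved, so the component $n_i$ of $u(T_i)$ orthogonal to $E$ has $|n_i|\ge c$.

The remaining component lies in $E$ and has size $o(T_i)$. Hence the linearized solution equal to $n_i$ at time $T_i$ has size $o(T_i)$ on $[0,T_i]$. By (6), $\omega(n_i,v_b^{T_i}(y(T_i)))\to0$. Along a subsequence, $y(T_i)\to z$, the vectors $v_b^{T_i}(y(T_i))$ tend to a basis of $E(z)$, and $n_i/|n_i|$ tends to a unit vector orthogonal to $E(z)$. That vector lies in $E(z)^\omega=E(z)$, a contradiction. ∎

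**Lemma 5.** *The set $M$ is a compact abelian group $(M,\oplus)$, and the flow is translation along a dense one-parameter subgroup. The bundle $E$ has a continuous invariant frame $X=(X_1,\dots,X_d)$. With $N=J^{-1}X(X^TX)^{-1}$,*
$$D\phi^t(Xa+N\xi)=X(a+B_t\xi)+N\xi,\tag7$$
*where $B_t/t$ converges uniformly on $M$ to a constant invertible matrix.*

*Proof.* By Lemmas 3 and 4, there are $y\in M$ and a basis $W$ of $E(y)$ such that $(y(t),W(t))$ is almost periodic. The closure of an almost periodic trajectory is a compact abelian group on which the flow is a minimal, uniquely ergodic translation. This applies to $M$, and also to the closure $\widehat M$ of $(y(t),W(t))$. In particular, the time averages
$$m_{ab}=\lim_{T\to\infty}\frac1T\int_0^T\omega\big(W_a(t),Y_b(y(t))\big)\,dt$$
are the same for all initial points in $\widehat M$.

Put $N_W=J^{-1}W(W^TW)^{-1}$. The frame $(W,N_W)$, its inverse and its time derivative are bounded. The error $R_t=R_t[Y](y)$ solves $\dot R=DX_H\,R+Y$. Writing $R=Wa+N_W\xi$ gives
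$$\dot\xi=W^TJY,\qquad\dot a=\mathsf b\,\xi+O(|Y|),\tag8$$
where $\mathsf b$ is a continuous matrix function on $\widehat M$. For $Y=\sum\eta_bY_b$ we get $\xi(t)=t\,m\eta+o(t)$. If $m\eta=0$, then $R_T=o(T^2)$. So (Q) makes $m$ invertible.

For $z\in M$, consider the map $E(z)\to\mathbb R^d$ sending $v$ to the time averages of $\omega(v(t),Y_b)$. It is invariant under the flow. Its inverse is $X(z)=Wm^{-T}$, for any $(z,W)\in\widehat M$. This formula is continuous on $\widehat M$ and constant on fibers, so $X$ is a continuous invariant frame on $M$.

Now use (8) with $W=X$, for which $m$ is the identity. Taking $Y=0$ gives (7) with $B_t=\int_0^t\mathsf b$. By unique ergodicity, $B_t/t$ tends uniformly to the mean $\bar{\mathsf b}$. Taking $Y=\sum\eta_bY_b$ gives $R_T=\frac12T^2X\bar{\mathsf b}\eta+o(T^2)$. So (Q) makes $\bar{\mathsf b}$ invertible. ∎

Write $X_af=df(X_a)$. The $X_a$ are admissible along a dense trajectory, so
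$$\sup_M\Big|\sum_{j=1}^n(X_af)\circ\phi^{jh}\Big|\le C\Lambda(h)\|f\|_r.\tag9$$

**Lemma 6.** *There is a continuous homomorphism $\iota:\mathbb R^d\to M$ such that each map $\theta\mapsto z\oplus\iota(\theta)\in\mathbb R^{2d}$ is $C^1$ with derivative $X$. Moreover, $\phi^t(z)=z\oplus\iota(tw)$ for some $w\in\mathbb R^d$.*

*Proof.* Let $\mu$ be Haar measure. Integrating (9) and letting $n\to\infty$ gives $\int X_af\,d\mu=0$ for all smooth $f$. Apply this to $(f\circ\phi^t)\bar g$ and use the invariance of $X_a$:
$$\int\big((X_af)\circ\phi^t\big)\,\bar g\,d\mu+\int(f\circ\phi^t)\,\overline{X_ag}\,d\mu=0 .$$
Each character $\chi$ of $M$ satisfies $\chi\circ\phi^t=e^{i\lambda_\chi t}\chi$, and the $\lambda_\chi$ are distinct. Comparing coefficients in $t$ gives
$$\widehat{X_af}(\chi)\,\overline{\hat g(\chi)}+\hat f(\chi)\,\overline{\widehat{X_ag}(\chi)}=0 .$$
Smooth functions are dense in $C(M)$, so we can choose $g$ with $\hat g(\chi)\ne0$. It follows that
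$$\widehat{X_af}(\chi)=ik_a(\chi)\hat f(\chi)\qquad\text{for all }f,$$
with $k_a(\chi)$ independent of $f$. Taking $f=g$ shows that $k_a(\chi)$ is real.

If $\hat f(\chi)=1$, the smooth functions $f_T=T^{-1}\int_0^Te^{-i\lambda_\chi t}f\circ\phi^t\,dt$ satisfy $f_T\to\chi$ and $X_af_T\to ik_a(\chi)\chi$ uniformly on $M$. Leibniz's rule then gives $k(\chi\chi')=k(\chi)+k(\chi')$. By Pontryagin duality there is a continuous homomorphism $\iota$ with $\chi(\iota(\theta))=e^{ik(\chi)\cdot\theta}$. We have
$$f(z\oplus\iota(\theta))-f(z)=\int_0^1\sum_a\theta_a\,(X_af)(z\oplus\iota(s\theta))\,ds,$$
because both sides are continuous in $z$ and have the same Fourier coefficients. Taking coordinate functions for $f$ proves the first claim.

Finally, $X_H$ is an invariant section of $E$, so minimality gives $X_H=Xw$ with $w$ constant. Thus $t\mapsto z\oplus\iota(tw)$ solves Hamilton's equations. ∎

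At this point $M$ could still be a solenoid, or a torus of dimension greater than $d$. The next lemma excludes both, using a primitive of $\omega$.

**Lemma 7.** *The homomorphism $\iota$ is onto, and its kernel is a lattice.*

*Proof.* The range of $\iota$ is dense, so $k(\chi)\ne0$ for $\chi\ne1$.

Each $C^1$ immersion $s\mapsto z\oplus\iota(s)$ is Lagrangian. So the pullback of $\frac12\omega(y,dy)$ has a primitive $u_z(s)$ with $u_z(0)=0$. Its gradient is $A(z\oplus\iota(s))$, for a fixed continuous function $A:M\to\mathbb R^d$ with mean $\bar A$. Approximating $A$ by sums of characters shows that $A(z\oplus\iota(Rs))$ tends weakly to $\bar A$ as $R\to\infty$. The functions $R^{-1}u_z(R\,\cdot)$ are uniformly Lipschitz, so they converge locally uniformly. Hence, for every $z$,
$$u_z(s)=\bar A\cdot s+o(|s|).\tag{10}$$

Choose a smooth matrix field $\tilde X$ on $\mathbb R^{2d}$ so close to $X$ that $\tilde X^TX$ is invertible on $M$. For $\tau\in M$ near the identity, the implicit function theorem gives a small continuous function $\theta_\tau:M\to\mathbb R^d$ such that
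$$\Delta(z):=\big(z\oplus\tau\oplus\iota(\theta_\tau(z))\big)-z\in\mathbb R^{2d}\quad\text{satisfies}\quad\tilde X(z)^T\Delta(z)=0 .$$
Along $z=\iota(s)$, both $\theta_\tau$ and $\Delta$ are $C^1$ functions of $s$. Differentiating the last equation shows that they and their first derivatives tend to $0$ uniformly as $\tau$ tends to the identity.

Put $P(s)=\iota(s)$ and $P'=P+\Delta$, and define
$$F(s)=u_\tau(s+\theta_\tau)-u_0(s)-\tfrac12\omega(P,P').$$
Then
$$dF=\tfrac12\omega(P'-P,\,dP+dP')=\omega\big(\Delta,\,X\,ds+\tfrac12d\Delta\big).$$
The kernel of $\tilde X^T$ is uniformly transverse to the Lagrangian bundle $E$. For $\tau$ close enough to the identity, it follows that $|\nabla F|\ge c|\Delta|$.

By (10), $F(s)=o(|s|)$. For each $\epsilon>0$, the function $F+\epsilon\sqrt{1+|s|^2}$ therefore attains a minimum, and there $|\nabla F|\le\epsilon$. Thus $\inf|\Delta|=0$. By compactness, $\Delta(z)=0$ for some $z\in M$, which means $\tau=\iota(-\theta_\tau(z))$.

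Every element near the identity is thus the image of a small vector. So $\iota$ is an open map, and its range is an open dense subgroup, hence all of $M$. The kernel is discrete because $\iota$ is an immersion, and it is cocompact because $M$ is compact. ∎

After a constant change of frame, the kernel is $2\pi\mathbb Z^d$. Then $\iota:\mathbb T^d\to M$ is a $C^1$ Lagrangian embedding that conjugates the flow to $\theta\mapsto\theta+tw$.

Fix $h$ with $\Lambda(h)<\infty$. For $k\ne0$, the function $e^{ik\cdot\theta}\circ\iota^{-1}$ is $C|k|$-Lipschitz on $M$. Extend it and mollify at scale $c/|k|$. This gives $f$ with $|\hat f(k)|\ge\frac12$ and $\|f\|_r\le C|k|^r$. The $k$-th Fourier coefficient of (9) yields $|k|\,|\sum_{j=1}^ne^{ijhk\cdot w}|\le C|k|^r$ for every $n$. Therefore
$$h|k\cdot w|\ge|e^{ihk\cdot w}-1|\ge c|k|^{1-r}.\tag{11}$$

### A.3 Smoothness of the Torus

**Lemma 8.** *Let $\Phi$ be a $C^\infty$ diffeomorphism of $\mathbb R^{2d}$. Let $\iota$ be a $C^1$ embedding of $\mathbb T^d$ with image $M$, such that $\Phi\circ\iota=\iota(\cdot+\alpha)$ and $|e^{ik\cdot\alpha}-1|\ge c|k|^{-\tau}$ for $k\neq0$. Suppose $X=D\iota$ extends to a continuous frame $(X,N)$ in which*
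$$D\Phi^n(Xa+N\xi)=X(a+B_n\xi)+N\xi,$$
*where $B_n/n$ tends uniformly to a constant invertible matrix $B$. Then $\iota$ is $C^\infty$.*

*Proof.* From now on $k\ge8$ denotes an order of differentiation. We choose a large integer $L$, put $\beta=L^{-3/(k-2)}$, and then choose a small $\kappa>0$. In Steps 1 and 2, $C$ depends only on $k$ and $d$, while $O_L$ may also depend on $L$.

*Step 1: charts.* Choose a smooth map $\Theta$ from a neighborhood of $M$ to $\mathbb T^d$ such that $\Theta\circ\iota$ is $C^1$-close to the identity. For $z\in M$, an integer $n$ and a small $\ell>0$, put
$$Q_i(y)=\frac{\Theta(\Phi^{in}y)-\Theta(\Phi^{in}z)}{\ell},\qquad\pi_z=(Q_0,\,Q_1-Q_0),$$
with differences lifted continuously to $\mathbb R^d$.

At a point of $M$, and for $i=0,1,2$, the value of $\ell\,dQ_i$ on $Xa+N\xi$ is $a+i\,nB\xi$ plus an error. This error is an arbitrarily small multiple of $|a|+n|\xi|$ when $\Theta\circ\iota$ is close enough to the identity and $n$ is large. We can therefore fix $\Theta$ and $n_0$ so that the following hold for all $n\ge n_0$.

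- Along $M$, $d\pi_z$ is invertible and $|d(Q_2-2Q_1+Q_0)|\le\kappa^2|d\pi_z|$ on every vector.
- $\pi_z$ maps the part of $M$ where $|Q_0|\le1$ onto a $\kappa^2$-Lipschitz graph $\{(u,v_z(u)):|u|\le1\}$ through the origin.

Let $\mathbb B=\{(u,v):|u|\le1,\ |v|\le1\}$. Call $(n,\ell)$ *good* if for every $z\in M$ there is a smooth map $Z_z:\mathbb B\to\mathbb R^{2d}$ with $Z_z(0)=z$ and $\pi_z\circ Z_z=\mathrm{id}$, such that
$$f_z=(Q_2-2Q_1+Q_0)\circ Z_z\quad\text{satisfies}\quad|D^jf_z|\le\kappa\quad(2\le j\le k).$$
By the inverse function theorem and scaling, $(n_0,\ell_0)$ is good for small $\ell_0$.

Suppose $(n,\ell)$ is good and $n\ge n_0$. The map $\pi_z$ is a local diffeomorphism along $Z_z(\mathbb B)$. So a continuous lift through $\pi_z$, defined on a connected set, agrees with the lift given by $Z_z$ if it does so at one point. In particular, $Z_z$ maps the graph of $v_z$ into $M$, and $|Df_z|\le\kappa^2$ on that graph. It follows that $\|f_z\|_{C^k}\le C\kappa$ and $|Df_z(u,0)|\le C\kappa^2$. The Landau–Kolmogorov interpolation inequality gives
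$$|\partial_u^jDf_z(u,0)|\le C\kappa^{1+1/(k-1)}\qquad(0\le j\le k-2).\tag{12}$$
Uniqueness of lifts also gives, on $\frac12\mathbb B$,
$$\Phi^n(Z_z(u,v))=Z_{\Phi^nz}\big(u+v,\ v+f_z(u,v)\big).\tag{13}$$

*Step 2: if $(n,\ell)$ is good, so is $(Ln,\beta\ell)$.* Write $f_i=f_{\Phi^{in}z}$ and $P_i=(Q_i,Q_{i+1}-Q_i)$. By (13), orbits in these charts are the solutions of
$$Q_{i+2}-2Q_{i+1}+Q_i=f_i(P_i),\qquad0\le i\le2L-2 .$$
Impose $Q_0=\beta u$ and $Q_L=\beta(u+v)$, with $(u,v)\in\mathbb B$. For small $\kappa$, this system is a small perturbation of an invertible linear one. It has a smooth solution with
$$P_i(u,v)=\beta\,(u+iv/L,\ v/L)+O_L(\kappa)\quad\text{in }C^k(\mathbb B).\tag{14}$$
For large $L$ and small $\kappa$, each $P_i$ takes values in $\frac12\mathbb B$, and its second component is at most $1/L$.

The new chart is $Z_z^+=Z_z\circ P_0$. Its second difference is
$$f_z^+=\beta^{-1}(Q_{2L}-2Q_L+Q_0)=\beta^{-1}\sum_ic_i\,f_i\circ P_i,$$
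where $c_i=L-|i+1-L|$ and $\sum c_i=L^2$. For $2\le j\le k$, the chain rule and (14) give
$$|D^jf_z^+|\le C\beta^{j-1}\sum_{a=0}^jL^{2-a}\max_i\big|(\partial_u^{j-a}\partial_v^af_i)(P_i)\big|+O_L(\kappa^2).$$
If $j\ge k-1$, the first term is at most $C\beta^{k-2}L^2\kappa=C\kappa/L$. If $j\le k-2$, the terms with $a\ge2$ contribute at most $C\beta\kappa$. For $a\in\{0,1\}$, Taylor expansion in $v$ and (12) give
$$\big|(\partial_u^{j-a}\partial_v^af_i)(P_i)\big|\le C\kappa^{1+1/(k-1)}+C\kappa L^{a-2}.$$
In every case,
$$|D^jf_z^+|\le C(\beta+1/L)\kappa+O_L(\kappa^{1+1/(k-1)})\le\kappa,$$
once $L$ is large and then $\kappa$ is small.

*Step 3: smooth approximations.* Constants may now depend on all the choices above, but not on $m$. By Step 2, the pairs $(n_m,\ell_m)=(L^mn_0,\beta^m\ell_0)$ are good, with charts $Z_z^m$. For $0\le i<L$, (13) gives
$$\Phi^{in_m}\circ Z_z^{m+1}=Z^m_{\Phi^{in_m}z}\circ P_i .$$
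Let $0\le j<n_m$, and expand $\lfloor j/n_0\rfloor$ in base $L$. This writes $\Phi^j\circ Z_z^m$ as a composition of $m$ maps $P_i$, followed by a chart $Z^0$ and fewer than $n_0$ iterates of $\Phi$. By (14), each $P_i$ has first derivative at most $\frac12$, and derivatives of orders $2,\dots,k$ at most $1$. Induction on the order of differentiation bounds all such compositions, so
$$\|\Phi^j\circ Z_z^m\|_{C^k(\mathbb B)}\le C\qquad(0\le j<n_m).\tag{15}$$
The first component of $P_0$ is exactly $\beta u$, and the second has $v$-derivative at most $1/L$. Hence $|\partial_vZ_z^m|\le C/n_m$.

Write $\Theta\circ\iota=\mathrm{id}+\varphi$, where $\varphi$ is periodic and $C^1$ with mean $\bar\varphi$. Put $\vartheta=(\Theta\circ\iota)^{-1}$ and $\Gamma=\iota\circ\vartheta$. On the ball $|s-\Theta(z)|\le\ell_m$, define
$$\Gamma_m(s)=Z_z^m\Big(\frac{s-\Theta(z)}{\ell_m},0\Big),\qquad\vartheta_m(s)=\frac1S\sum_{j<S}\big(\Theta(\Phi^j\Gamma_m(s))-j\alpha\big)-\bar\varphi,$$
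where $S=\lfloor n_m^{1/4}\rfloor$ and each summand is lifted near $\vartheta(s)$.

Let $\delta_j=|\Phi^j\Gamma_m(s)-\Phi^j\Gamma(s)|$. The bound on $\partial_vZ^m_z$ gives $\delta_0\le C/n_m$. Since $\|D\Phi^j\|\le Cj$ on $M$, Taylor's formula gives $\delta_j\le Cj\delta_0+Cj\sum_{i<j}\delta_i^2$. For large $m$, induction yields $\delta_j\le Cn_m^{-3/4}$ for $j\le S$.

On the torus itself,
$$\Theta(\Phi^j\Gamma(s))-j\alpha=\vartheta(s)+\varphi(\vartheta(s)+j\alpha).$$
Averages of the Lipschitz function $\varphi$ along a Diophantine rotation converge uniformly at a power rate, as one sees by mollifying $\varphi$ and summing its Fourier series. So there is $b>0$, depending only on $\tau$ and $d$, such that
$$|\Gamma-\Gamma_m|+|\vartheta-\vartheta_m|\le Cn_m^{-b}.$$
By (15), the $k$-th derivatives of $\Gamma_m$ and $\vartheta_m$ are at most $C\ell_m^{-k}\le Cn_m^4$.

Consequently, $k$-th differences of $\Gamma$ and $\vartheta$ with step $\delta\le\ell_m/k$ are at most $C(n_m^{-b}+\delta^kn_m^4)$. Choose $n_m$ comparable to $\delta^{-k/(4+b)}$. This is allowed for small $\delta$, because $\ell_m\ge cn_m^{-4/k}$. The differences are then $O(\delta^{bk/(4+b)})$.

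By the finite-difference characterization of Hölder–Zygmund spaces, $\Gamma$ and $\vartheta$ are $C^j$ for every $j<bk/(4+b)$. So is $\iota=\Gamma\circ\vartheta^{-1}$. Since $k$ is arbitrary and $b$ does not depend on it, $\iota$ is $C^\infty$. ∎

### A.4 Proof of Thm. 3

On a KAM torus, in the coordinates (2), the error $R_t[Y]=(\delta I,\delta\theta)$ solves $\delta\dot I=Y_I$ and $\delta\dot\theta=B\,\delta I+Y_\theta$. Hence, uniformly on the torus,
$$R_T[Y]=\big(O(T),\ \tfrac12T^2B\,\overline{Y_I}+o(T^2)\big),$$
where the bar denotes the torus average. So (Q) holds on the torus if and only if $\det B\ne0$.

**(b) implies (a) and (3).** Put $\tau=\nu+d+1$. The set of $h\in\mathcal I$ with $|e^{ihk\cdot w}-1|<s$ has measure at most $Cs(1+|k\cdot w|^{-1})$. Summing over $k$ shows that, outside a set of steps of measure $\gamma$,
$$|e^{ihk\cdot w}-1|\ge c\gamma|k|^{-\tau}\qquad\text{for all }k\ne0 .$$
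Fix such an $h$ and an integer $r>\tau+d+3$, and put $\varepsilon'=\varepsilon/\gamma$. Near the torus, $\Psi$ has the form
$$I'=I-\partial_\theta g(0,\theta+hw)+O(|I|^2+\varepsilon^2),\qquad\theta'=\theta+hw+O(|I|+\varepsilon).$$
Fourier series give a solution of $u(\theta+hw)-u(\theta)=\partial_\theta g(0,\theta+hw)$ with $\|u\|_1\le C_0\varepsilon'$. The quantity $I+u(\theta)$ then changes by $O(|I|^2+\varepsilon'^2)$ per step.

Starting from $I=0$, induction gives $|I_n|\le(2C_0+1)\varepsilon'$ for $n\le c/\varepsilon'$, provided $c$ is small. Summing the angle increments gives (3). Letting $\varepsilon\to0$ with $n$ fixed gives $\Lambda(h)\le C/\gamma$, which is (L).

**(a) implies (b).** Apply Lemma 8 to $\Phi=\phi^h$, using (7) and (11). It shows that $M$ is a KAM torus, and (Q) makes it nondegenerate. It remains to prove that $x\in M$.

Suppose not. The trajectory accumulates on $M$. So for every small $\delta$ it has a segment inside $\{|I|\le2\delta\}$ along which $|I|$ passes from $2\delta$ to $\delta$.

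Fix linearly independent $k_1,\dots,k_d\in\mathbb Z^d$ and integers $m_i$ with $2\pi m_i/(k_i\cdot w)\in\operatorname{int}\mathcal I$. Large multiples of the coordinate vectors will do. Since $B$ is invertible, for one of these pairs $(k,m)$ the number
$$h=\frac{2\pi m}{k\cdot(w+BI)}$$
sweeps a subinterval of $\mathcal I$ of length at least $c\delta$ along the segment.

Fix a swept value $h$, attained at $y=(I_0,\theta_0)\in K$. Put $n=\lfloor\delta^{-5/4}\rfloor$. By (2), for $0\le t\le nh$,
$$I(t)=I_0+O(\delta^{7/4}),\qquad\theta(t)=\theta_0+t(w+BI_0)+O(\delta^{1/2}).$$
Take $g=\sin(k\cdot(\theta-\theta_0))$ near $M$, with a fixed cutoff. By the choice of $h$, we have $X_g(y(jh))=(-k+o(1),0)$ for $j\le n$. The linearized equations along this orbit are
$$\delta\dot I=O(\delta^2)\,\delta I+O(\delta^3)\,\delta\theta,\qquad\delta\dot\theta=(B+O(\delta))\,\delta I+O(\delta^2)\,\delta\theta .$$
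Both $n\delta^2$ and $n^2\delta^3$ tend to $0$. So a vector $(\xi,0)$ acquires the angle component $tB\xi+o(n)|\xi|$ after time $t\le nh$. The angle component of $e_n^h[g](y)$ is therefore $-\frac12hn^2Bk+o(n^2)$.

Thus $\Lambda(h)\ge c\delta^{-5/4}$ on a set of steps of measure at least $c\delta$. For small $\delta$ this contradicts (1). Hence $x\in M$ and $K=M$. ∎

### A.5 Proof of Thm. 4

Let $M$ be a minimal set in the $\omega$-limit set of the orbit. The proofs of Lemmas 1 and 4 treat each step separately and do not use the measure estimate (1). They apply with integer times, the single step $1$, and sums in place of integrals. We obtain a continuous line bundle $E$ over $M$, whose vectors are admissible and satisfy $C^{-1}|v|\le|D\Phi^nv|\le C|v|$.

*An invariant field.* Along the given sequence of $n$, the continuous fields $v^n(y)=n^{-2}R_n[Y](\Phi^{-n}y)$ have norm at least $c$. By the proof of Lemma 4, their distance to $E$ tends to $0$ uniformly. Telescoping gives $D\Phi\,v^n-v^n\circ\Phi=O(1/n)$. So for large $n$ they orient $E$, and $D\Phi$ preserves this orientation.

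The function $\log\|D\Phi|_E\|$ is continuous and has bounded Birkhoff sums on the minimal set $M$. By Gottschalk and Hedlund (1955), it is a continuous coboundary. Hence $E$ has a continuous, nowhere vanishing invariant section $X$, and (9) holds for it.

*A closed curve.* Let $\mu$ be an invariant probability measure on $M$. By (9), the vector measure $X\mu$ has zero divergence. So $X\mu=J^{-1}\nabla F$ for a compactly supported, nonzero function $F$ of bounded variation. Invariance of $X\mu$ gives $F\circ\Phi=F$.

By the coarea formula, some set $A=\{F>t\}$ or $\{F<t\}$ is bounded, has positive area and has finite perimeter. We may choose it so that its perimeter measure is carried by $M$, and its oriented tangent is $X/|X|$ up to one fixed sign.

We use two results of Ambrosio et al. (2001). A set of finite perimeter splits uniquely into countably many indecomposable components. In the plane, filling the holes of a bounded component gives, up to a null set, the interior of a rectifiable Jordan curve, which is part of the essential boundary.

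The map $\Phi$ permutes the components of $A$ and preserves area, so each component is periodic. We obtain a Jordan curve $\Sigma\subset M$ with $\Phi^m\Sigma=\Sigma$, and we take $m\ge1$ minimal. Its unit tangent is continuous, so it is a closed $C^1$ integral curve of $X$. In the time parameter of $X$, the map $\Phi^m$ is a rotation. The rotation is irrational, because $M$ is minimal and infinite. Hence $M$ is the disjoint union of the $m$ iterates of $\Sigma$.

*Arithmetic and smoothness.* The argument for (11), with test functions supported near $\Sigma$, shows that the rotation is Diophantine. In the frame $(X,J^{-1}X/|X|^2)$, the derivative of $\Phi$ is $\begin{bmatrix}1&\mathsf b\\0&1\end{bmatrix}$ with $\mathsf b$ continuous. If $\mathsf b$ had mean zero, unique ergodicity would give $\|D\Phi^n\|=o(n)$ uniformly on $M$, contradicting quadratic growth. So the twist is nonzero, and Lemma 8 applies to $\Phi^m$.

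Finally, by Birkhoff normalization and the twist theorem of Moser (1962), a smooth Diophantine invariant curve with nonzero twist is accumulated on both sides by invariant curves. No orbit outside $M$ can therefore accumulate on $M$, and $K=M$. ∎
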